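# Sieve Boosting and the Query Cost of the Mammen–Tsybakov Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation the minimax rates of smooth discrimination analysis require. The predictor has a density on $[0,1]^d$ bounded away from $0$ and $\infty$, the Bayes boundary is a graph of Hölder smoothness $\ell$, and the margin condition holds with exponent $\alpha$. Put $\Gamma=2+\alpha+\alpha(d-1)/\ell$ and suppose $\ell>d-1$, so that the minimax regret is $n^{-(1+\alpha)/\Gamma}$. We measure cost by the number of statistical queries, that is, of expectations evaluated to within one standard error.

Let $\kappa$ be the infimum of the exponents $c$ for which $n^c$ queries give the minimax rate up to $n^{o(1)}$. We prove that
$$c_1\,\mathrm{Cat}_{d-1}/\Gamma-2\ \le\ \kappa\ \le\ \mathrm{Cat}_{d-1}/\Gamma+1,$$
where $\mathrm{Cat}_{d-1}\asymp4^dd^{-3/2}$ is the Catalan number and $c_1>0$ is absolute. A version of sieve boosting attains $n^{-\alpha/\Gamma}$ with $O(n)$ queries, while for fixed $\alpha$ any fixed improvement in this exponent forces a query exponent exponential in $d$. The upper bounds are attained, up to logarithms, by algorithms run on a sample. The lower bounds concern query procedures only.

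**Keywords:** classification, sieve boosting, margin condition, boundary fragments, statistical queries, non-parametric convergence rate

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with law $P$, where $X\in[0,1]^d$ and $Y\in\{-1,1\}$. Write $F_P(x)=E(Y|X=x)$. A classifier $F:[0,1]^d\to\{-1,1\}$ exceeds the Bayes error by its regret,
$$\Delta(F,P)=E\,|F_P(X)|\,1\{F(X)F_P(X)<0\}.$$

Mammen and Tsybakov (1999) and Tsybakov (2004) assume that $F_P$ changes sign across a surface of smoothness $\ell$, and that $P(|F_P(X)|\le t)=O(t^\alpha)$. They ask no smoothness of $F_P$ itself. With
$$m=d-1,\qquad \rho=m/\ell,\qquad \Gamma=2+\alpha+\alpha\rho,$$
they find that the minimax regret is of order $n^{-(1+\alpha)/\Gamma}$ when $\rho<1$. Their estimators minimize the training error over very large classes of sets.

Boosting and other convex methods avoid this minimization, and it is natural to ask what they give up; see Bartlett, Jordan and McAuliffe (2006). Bickel, Ritov and Zakai (2006) set out to relate boosting to these minimax results. In their Section 6.3, for a class in which $F_P$ is also smooth, they obtain a rate for sieve boosting that falls short of the rate of Tsybakov's harder-to-compute procedures. This raises the question of whether computable rules must lose something in the Mammen–Tsybakov model.

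Later work has concentrated on upper bounds. Tsybakov and van de Geer (2005) obtained adaptive rates by penalizing the training error. Meyer (2022) obtained nearly minimax rates with deep networks, under an additional condition near the boundary. Both need the global minimum of a non-convex criterion. The dyadic trees of Scott and Nowak (2006) are computable, but do not exploit more than Lipschitz smoothness. Binev, Cohen, Dahmen and DeVore (2014) go further by adding hyperplane cuts at the leaves.

On the computational side, attention has gone to halfspaces in growing dimension. Diakonikolas et al. (2020) give a polynomial time algorithm under the margin condition for well-behaved designs, without aiming at the minimax sample size. Diakonikolas and Kane (2022) prove query lower bounds for unrestricted designs. Munteanu, Omlor and Phillips (2026) prove conditional hardness on worst-case data. We know of no published computational lower bound for the Mammen–Tsybakov model with a uniform design.

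We have two aims:

1. To determine the exponent of the number of statistical queries needed for the minimax rate, up to absolute constants.
2. To find the best rate available with an exponent that is not exponential in $d$, and to bound the cost of the rates between the two.

Section 2 defines the model of computation and states the main theorem. Section 3 gives a boosting rule whose sieve follows the estimated boundary. Section 4 improves its rate by a search over polynomial pieces. Section 5 proves the lower bounds, which are the main contribution. Two lemmas used there are proved in the appendices.

## 2. The Query Model and the Main Theorem

Fix $d\ge2$, $\ell,L>0$, $\alpha\ge0$, $0<c_0\le1$ and $C_0\ge1$. Write $x=(x',x_d)$. For points, $|\cdot|$ is the maximum norm. For multi-indices it is the sum of the entries, and for sets it is volume or cardinality. We take $\operatorname{sgn}0=1$.

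Let $\Sigma(\ell,L)$ consist of the functions $b:[0,1]^m\to[0,1]$ with $\lceil\ell\rceil-1$ continuous derivatives whose Taylor polynomial of that degree at any $x'$ is within $L|x''-x'|^\ell$ of $b(x'')$ for all $x''$. Let $\mathcal P$ be the set of laws satisfying the following conditions.

M1. $X$ has a density on $[0,1]^d$ with values in $[c_0,1/c_0]$.

M2. For some $b\in\Sigma(\ell,L)$, $F_P(x)\,(x_d-b(x'))\ge0$ for all $x$.

M3. $P(|F_P(X)|\le t)\le C_0t^\alpha$ for all $t>0$.

Unless we say otherwise, $c$ and $C$ denote positive constants that may depend on all fixed parameters, including $d$, but not on $n$ or $P$. We put $\delta=n^{-1/\Gamma}$, so that
$$n\,\delta^{\alpha(1+\rho)}=\delta^{-2}.\tag{1}$$

The "golden chain" argument of Bickel, Ritov and Zakai treats a sample algorithm as a population algorithm whose expectations are slightly wrong. The statistical query model of Kearns (1998) makes this a model of computation. We use a variance-sensitive form, as in Feldman et al. (2017).

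A *query* is a bounded measurable function $\phi(x,y)$. An answer $a$ is *$n$-accurate* if
$$|a-E\phi(X,Y)|\le\sqrt{\operatorname{Var}\phi(X,Y)/n}+\|\phi\|_\infty/n.\tag{2}$$
A *query procedure* chooses queries sequentially, possibly at random, and then returns a classifier. It may do unlimited computation between queries. Its *maximal regret* is the supremum of its expected regret over $P\in\mathcal P$ and over all ways of giving $n$-accurate answers.

For $0\le\theta\le1$, let $\kappa(\theta)$ be the infimum of the $c\ge0$ for which some sequence of procedures with $O(n^c)$ queries has maximal regret at most
$$n^{-(\alpha+\theta)/\Gamma+o(1)}.$$
When $\rho<1$, the minimax rate corresponds to $\theta=1$. Define
$$s=\frac{\theta}{2-\theta},\qquad D_m(s)=\frac1{m+1}\binom{m+\lfloor sm\rfloor}{m}.$$
In particular $D_m(1)=\mathrm{Cat}_m$.

**Theorem 1** *We have $\kappa(0)\le1$. Let $0<\theta\le1$ and $\ell\ge sm$. There is $c_\theta>0$, depending on $\theta$ alone, such that*
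$$c_\theta\frac{D_m(s)}{\Gamma}-2\le\kappa(\theta)\le4\frac{D_m(s)}{\Gamma}+1\qquad\text{if }\theta>\tfrac12,\tag{3}$$
$$c_\theta\frac{D_m(s/3)}{\Gamma}-2\le\kappa(\theta)\le4\frac{D_m(s)}{\Gamma}+1\qquad\text{if }\theta\le\tfrac12.\tag{4}$$
*For $\theta=1$ the factor $4$ may be replaced by $1$. The lower bounds hold even if $X$ is known to be uniform.*

The proof is completed in Section 5.

**Remarks:**

1. For fixed $s>0$, Stirling's formula gives
$$\log D_m(s)=m\{(1+s)\log(1+s)-s\log s\}+O(\log m).$$
If $\ell\ge m$ then $\Gamma\le2+2\alpha$. For fixed $\alpha$, therefore, $\kappa(\theta)$ is exponential in $d$ for every fixed $\theta>0$, although $\kappa(0)\le1$.

2. The bounds are already large in moderate dimension. We show in Section 5.3 that $\kappa(1)\ge103$ when $d=10$, $\alpha=1$ and $\ell\ge9$.

Our upper bounds pass to the sample through the following fact.

**Lemma 2** *Suppose a procedure asks at most $n^C$ queries in at most $C\log n$ rounds, the queries of each round being determined by earlier rounds. Then $n$ observations supply answers that, with probability at least $1-1/n$, are all $n'$-accurate, where $n'=\lfloor cn/\log^2n\rfloor$.*

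**Proof** Give each round its own block of at least $cn/\log n$ observations, and answer with block averages. Conditionally on earlier blocks, apply Bernstein's inequality and a union bound. ■

Running times below count arithmetic operations and comparisons on real numbers.

## 3. Sieve Boosting Along the Boundary

The sieve of Bickel, Ritov and Zakai is fixed in advance. Ours is built at each level from the fit at the previous level. Restricting attention to a shrinking band is a familiar device; see Awasthi, Balcan and Long (2017). Locating a boundary in columns and then interpolating is used in active learning by Castro and Nowak (2008) and Locatelli, Carpentier and Kpotufe (2017).

### 3.1 The Rule

Let $\Pi$ be the polynomials in $m$ variables of degree less than $\ell$. Fix nodes in the open unit cube at which interpolation from $\Pi$ is unique, and let $C_L\ge1$ be the sup-norm of the interpolation operator. Choose $C_M\ge1$ so that members of $\Pi$ bounded by $1$ on the unit cube are $C_M$-Lipschitz there. Choose integers $K_1\ge4C_L2^\ell$ and $K_2\ge4C_MK_1$, and set
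$$A=\max(1,4K_1L),\qquad w_j=A2^{-j\ell},\qquad a_j=w_j/K_1.$$

The rule grows a tree of dyadic cubes $I\subset[0,1]^m$, each carrying some $p_I\in\Pi$. The root has level $0$ and carries the zero polynomial. Cubes at a prescribed depth $J$ are leaves. A cube $I$ of level $j<J$ is treated as follows.

1. Divide $I$ into $K_2^m$ equal subcubes $I'$. For integers $|i|\le K_1+2$, form the boxes
$$B(I',i)=\{x\in\mathbb R^d:\ x'\in I',\ ia_j\le x_d-p_I(x')<(i+1)a_j\}.$$
Each has volume $v_j=a_j(2^{-j}/K_2)^m$.

2. Query $y1_B(x)$ for each box, and put $\tau_j=\sqrt{v_j/(c_0n)}+1/n$. Mark $B$ *high* if the answer exceeds $\tau_j$ or if $B$ meets $\{x_d>1\}$. Mark it *low* if the answer is below $-\tau_j$ or if it meets $\{x_d<0\}$.

3. For each $I'$, seek $i$ such that $B(I',i)$ is low and $B(I',i+3)$ is high. If this fails for some $I'$, make $I$ a leaf.

4. Otherwise put $\hat b=p_I+(i+2)a_j$ on each $I'$. Interpolate $\hat b$ at the nodes scaled to $I$, and give the resulting polynomial to all $2^m$ children of $I$.

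Over a leaf $I$, the classifier is $\hat F_0(x)=\operatorname{sgn}(x_d-p_I(x'))$.

The statistical part of step 2 is $L_2$ boosting, started from zero, with the indicators of the boxes as base class. Since the boxes are disjoint, the Gauss–Southwell iteration stopped when no residual correlation exceeds $\tau_j$ selects exactly the boxes that pass the threshold, with the same signs.

### 3.2 Results

Let $J_*$ be the largest integer with $2^{-J_*\ell}\ge\delta^\alpha$. By (1),
$$n2^{-j(m+\ell)}\ge\delta^{-2}\qquad\text{for }j\le J_*.\tag{5}$$
For a cube $I$ of level $j$, let $V_I=w_j|I|$ and define its band
$$S_I=\{x:\ x'\in I,\ |x_d-p_I(x')|\le w_j\}.$$

**Lemma 3** *Let $P\in\mathcal P$ and $J\ge J_*$, and suppose the answers are $n$-accurate. Then $|b-p_I|\le w_j$ on every cube $I$ of level $j$ in the tree, and*
$$\sum_{I\text{ a leaf}}V_I\le C\delta^\alpha.\tag{6}$$

**Proof** The first assertion holds at the root. Suppose it holds on $I$. A Taylor polynomial $p^*$ of $b$ satisfies $|b-p^*|\le L2^{-j\ell}\le a_j/4$ on $I$. Thus $|p^*-p_I|\le2w_j$, and $p^*-p_I$ oscillates by at most $2w_jC_M/K_2\le a_j/2$ on each $I'$. Hence
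$$e=(b-p_I)/a_j$$
oscillates by at most $1$ on each $I'$.

The error in each answer is at most $\tau_j$. By M2, a high box therefore contains a point with $x_d\ge b(x')$, and a low box contains one with $x_d\le b(x')$. If step 3 finds $i$ for $I'$, it follows that $i-1\le e\le i+5$ on $I'$, so $|\hat b-b|\le3a_j$ there. The interpolant in step 4 then differs from $b$ by at most
$$C_L(3+\tfrac14)a_j+\tfrac14a_j\le4C_La_j\le w_{j+1}.$$
This proves the first assertion by induction.

Leaves of level at least $J_*$ contribute at most $w_{J_*}\le C\delta^\alpha$ to (6). Let $I$ be a leaf of level $j<J_*$, and let $I'$ be a subcube where step 3 failed. Put $i=\lfloor\inf_{I'}e\rfloor$. The box $B(I',i-1)$ lies strictly below the graph of $b$, and $B(I',i+2)$ lies strictly above it. Either the first is not low or the second is not high. Call that box $B_I$.

By the marking rule, $B_I\subset[0,1]^d$. The function $F_P$ has one sign on it, so by (5) and M1,
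$$E\,|F_P(X)|1_{B_I}(X)\le2\tau_j\le C\delta\,P(X\in B_I).$$
By Markov's inequality, at least half of the mass of $B_I$ lies in $\{|F_P|\le2C\delta\}$. The boxes $B_I$ are disjoint, so M3 gives $\sum_IP(X\in B_I)\le C\delta^\alpha$. Finally, $V_I=K_1K_2^mv_j\le CP(X\in B_I)$. ■

**Theorem 4** *Let $J$ be the largest integer with $2^{J(m+\ell)}\le n$. The rule then does not depend on $\alpha$ or $C_0$, asks $O(n)$ queries, and for $P\in\mathcal P$ and $n$-accurate answers satisfies*
$$\Delta(\hat F_0,P)\le P\big(\hat F_0(X)\ne\operatorname{sgn}(X_d-b(X'))\big)\le Cn^{-\alpha/\Gamma}.$$
*On a sample it can be run in time $O(n\log n)$, with both expected losses at most $C(n/\log^2n)^{-\alpha/\Gamma}$.*

**Proof** By (5), $J\ge J_*$. The classifier agrees with $\operatorname{sgn}(x_d-b(x'))$ outside the bands of the leaves, so (6) gives the bound. There are $O(2^{Jm})=O(n)$ cubes, each with a bounded number of queries.

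For the sample version, use Lemma 2 with one round per level. An observation is passed down the tree to its box in $O(\log n)$ operations. The remaining work per cube is bounded, since deciding whether a box leaves the unit cube is a semialgebraic problem of fixed size. ■

## 4. Achieving Faster Rates by Search

The rule of Section 3 stops where $|F_P|$ is small on part of a band. A thin region of strong signal may remain elsewhere in that band, and it can dominate the regret. We look for it by dynamic programming over polynomial pieces. Such networks of pieces were used for detection by Arias-Castro, Donoho and Huo (2006) and Arias-Castro, Efros and Levi (2010). Here pieces of degree less than $sm$ suffice, however large $\ell$ is.

Let
$$\sigma=sm,\qquad \Phi=\sum_{j\in\mathbb N^m}(1-|j|/\sigma)_+,$$
where $\mathbb N$ includes $0$.

**Theorem 5** *Let $0<\theta\le1$ and $\ell\ge\sigma$. There is a procedure with $O(n^{1+\theta\Phi/\Gamma})$ queries and maximal regret at most $Cn^{-(\alpha+\theta)/\Gamma}\log n$. On a sample it can be run in time $O(n^{1+\theta\Phi/\Gamma})$, with expected regret at most $C(n/\log^2n)^{-(\alpha+\theta)/\Gamma}\log n$ uniformly over $\mathcal P$.*

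**Proof** Run the rule of Section 3 with $J=J_*$, and keep $\hat F_0$ outside the bands. Fix a leaf $I$, whose band has half-width $w$. By (5), $nV_I\ge\delta^{-2}$. Rescale $x'\in I$ to $\xi\in[0,1]^m$, and put $\zeta=(x_d-p_I(x'))/w$.

In these coordinates the boundary is the graph of a function $\tilde b$ with $|\tilde b|\le1$ and Taylor remainders at most $|\xi-\xi'|^\ell$. Its Taylor polynomials are bounded by $2$ on the unit cube, so their coefficients are bounded by a constant $C_1$. Truncating them to degree less than $\sigma$ leaves remainders at most $C|\xi-\xi'|^\sigma$.

Let $i_*$ be the least integer with $2^{-i_*\sigma}\le\delta^\theta$. Then
$$2^{i_*\sigma}\asymp\delta^{-\theta},\qquad 2^{i_*m}\asymp\delta^{-\theta/s}=\delta^{\theta-2}.\tag{7}$$
For a dyadic cube $K\subset[0,1]^m$ of level $i\le i_*$ with corner $\xi_K$, let $\mathcal G_K$ consist of the polynomials
$$\sum_{|j|<\sigma}c_j(\xi-\xi_K)^j,\qquad c_j\in2^{-i(\sigma-|j|)}\mathbb Z,\quad|c_j|\le C_1.$$
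There are at most $C2^{i\sigma\Phi}$ of them. Rounding the Taylor coefficients toward zero gives $g_K^*\in\mathcal G_K$ within $C2^{-i\sigma}$ of $\tilde b$ on $K$.

Let $K^-$ be the parent of $K$. Call $g\in\mathcal G_K$ and $g'\in\mathcal G_{K^-}$ *compatible* if the coefficients of $g-g'$ in the basis $(2^i(\xi-\xi_K))^j$ are at most $C_22^{-i\sigma}$ in absolute value. By equivalence of norms, we can fix $C_2$ so that $g_K^*$ and $g_{K^-}^*$ are always compatible. Given $K$ and $g'$, only boundedly many $g$ are compatible with $g'$.

Write $F_g=\operatorname{sgn}(\zeta-g(\xi))$. At the root, query $yF_g1_{S_I}$ for every $g$. At each other $K$, and for every compatible pair, query
$$y\,(F_g-F_{g'})\,1\{\xi\in K\}\,1_{S_I}.$$
A query at level $i$ is bounded by $2$ and has second moment at most $CV_I2^{-i(m+\sigma)}$.

A *labelling* is a choice of $g_K\in\mathcal G_K$ for all $K$ in which each child is compatible with its parent. Its classifier $F$ equals $F_{g_K}$ over each cube $K$ of level $i_*$. Its *score* is the sum of the answers to its root query and its parent–child queries. These queries add up to $yF1_{S_I}$. So for every labelling, the score differs from $E\,YF(X)1_{S_I}(X)$ by at most
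$$
\begin{aligned}
C\sum_{i\le i_*}2^{im}\Big(\sqrt{V_I2^{-i(m+\sigma)}/n}+\frac1n\Big)
&\le CV_I\sum_{i\le i_*}\big(\delta2^{i(m-\sigma)/2}+\delta^22^{im}\big)\\
&\le CV_I\delta^\theta\log n,
\end{aligned}
$$
by (7) and $\sigma\le m$.

Choose a labelling of maximal score by dynamic programming, and use its classifier on $S_I$. The regret incurred by $F$ on $S_I$ is $\frac12E(|F_P|-YF)1_{S_I}$. For the labelling $g^*$ this is at most $CV_I\delta^\theta$. For the chosen labelling it is therefore at most $CV_I\delta^\theta\log n$. Summing over leaves and using (6) gives the regret bound.

There are at most $2^{J_*m}\le\delta^{-\alpha\rho}$ leaves. By (7), the number of queries is at most
$$C\delta^{-\alpha\rho}\,\delta^{\theta-2}\,\delta^{-\theta\Phi}\le Cn\delta^{-\theta\Phi},$$
and dynamic programming takes time proportional to this. All the new queries belong to one round, and each observation enters at most $C\delta^{-\theta\Phi}$ of them. Lemma 2 gives the sample statement. ■

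## 5. Lower Bounds

We hide the signal near a random polynomial surface and show that a given query is very unlikely to detect it. Bounding query complexity through pairwise correlations follows Feldman et al. (2017). Profiles with matched moments go back to Diakonikolas, Kane and Stewart (2017), and Diakonikolas and Kane (2022) combined them with polynomial thresholds. The difficulty here is to control the correlations of surfaces whose degree is proportional to $d$, losing only a constant factor in the exponent.

### 5.1 Conditions and Results

A finite nonempty $\Lambda\subset\mathbb N^p$ is a *lower set* if it is closed under decreasing coordinates. For an integer $t\ge2$, put $T=t|\Lambda|$ and
$$\gamma_i(\Lambda)=t\sum_{j\in\Lambda}j_i+\big|\{j\in\Lambda:\ j_1=\dots=j_{i-1}=0\}\big|,\qquad \beta(t,\Lambda)=\max_{i\le p}\frac{\gamma_i(\Lambda)}T.$$
Let $p\ge1$ and $\beta\ge\beta(t,\Lambda)$. We consider two alternative conditions.

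L1. $t+p=d$ and $\beta\ge1/3$. In this case put $\nu=1$.

L2. $t+p=d-1$. In this case put $\nu=3$.

In either case define
$$\mathcal E(\theta)=T\{\theta/\nu-\beta(2-\theta)\}=T(2-\theta)(s/\nu-\beta).$$

**Theorem 6** *Assume* L1 *or* L2*. Let $0<\theta<1$ and $0\le c<\mathcal E(\theta)/\Gamma-2$. For large $n$, any procedure with $O(n^c)$ queries has maximal regret at least a constant multiple of $(\delta/\log n)^{\alpha+\theta}$, even over the members of $\mathcal P$ with uniform design. Consequently*
$$\kappa(\theta)\ge\mathcal E(\theta)/\Gamma-2\qquad\text{for all }0<\theta\le1.\tag{8}$$

We use two lemmas, proved in Appendices B and C. The first describes one cell of the construction. Give $\Omega=[-2,2]^d$ the uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write its points as $(\xi,\zeta)$, with $\zeta$ the last coordinate.

**Lemma 7** *Assume* L1 *or* L2*, and let $0<\theta<1$. For all small $\tau>0$ there are a nonrandom function $g_0\ge0$ on $\Omega$, and random functions $f$ on $\Omega$ and $\tilde b$ on $[-2,2]^m$, with the following properties, where $g=g_0+f$.*

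*a) $\tilde b$ is smooth, is supported in $[-3/2,3/2]^m$, and satisfies $|\tilde b|<2$. Each of its derivatives has a nonrandom bound independent of $\tau$.*

*b) $|f|,|g|\le1/4$, $\ g(\xi,\zeta)(\zeta-\tilde b(\xi))\ge0$, and $\langle g^-,1\rangle\ge c\tau^\theta$.*

*c) For every fixed $\phi\in L_2(\Omega)$, $\ \Pr\big(|\langle\phi,f\rangle|>\tau\|\phi\|\big)\le\tau^{\mathcal E(\theta)-2}$.*

**Lemma 8** *Fix $0<\beta_0\le1$. There are $t\ge2$, $m_0$ and $c>0$, depending only on $\beta_0$, such that for $m\ge m_0$ and $p\in\{m-t,\,m+1-t\}$ some lower set $\Lambda\subset\mathbb N^p$ satisfies*
$$\beta(t,\Lambda)\le\beta_0-\frac1m,\qquad|\Lambda|\ge c\binom{m+\lfloor\beta_0m\rfloor}{m}.$$

### 5.2 Proofs of the Theorems

**Proof of Theorem 6**

*The prior.* Put
$$\tau=\delta/\log n,\qquad h=1/\lceil\tau^{-\alpha/\ell}\rceil,\qquad R=c_2h^\ell,$$
with $c_2\le1/2$ a small constant. The band $S=\{x\in[0,1]^d:|x_d-1/2|\le R\}$ has volume $2R\le\tau^\alpha$, and $R\asymp\tau^\alpha$.

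Divide $[0,1]^m$ into cubes $I$ of side $h$. For large $n$ there are at most $n$ of them. They divide $S$ into cells of volume $v=2Rh^m$, and by (1),
$$v\le\delta^{\alpha(1+\rho)}=1/(n\delta^2).\tag{9}$$
Identify each cell with $\Omega$ by translating and scaling the coordinates. Draw independent copies $(f_I,\tilde b_I)$ from Lemma 7. Let $X$ be uniform, and set
$$F_P=g_0+f_I+\tau\operatorname{sgn}(\zeta-\tilde b_I(\xi))\ \text{ in cell }I,\qquad F_P=\operatorname{sgn}(x_d-\tfrac12)\ \text{ off }S.$$

Over $I$ the boundary is $b=1/2+(R/2)\tilde b_I$. By Lemma 7a) the pieces join smoothly, and for $k\le\lceil\ell\rceil$ the derivatives of order $k$ are bounded by $Cc_2h^{\ell-k}$. Interpolating between orders $\lceil\ell\rceil-1$ and $\lceil\ell\rceil$ gives $b\in\Sigma(\ell,L)$ when $c_2$ is small. So M2 holds by Lemma 7b).

For large $n$ we have $\tau\le|F_P|\le1/2$ almost everywhere on $S$, and $|F_P|=1$ off $S$. Since $|S|\le\tau^\alpha$, M3 holds. Thus $P\in\mathcal P$ for every draw.

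Let $\bar P$ be the prior mean of $P$. Write $\pi=\tau^{\mathcal E(\theta)-2}$. Since $\Gamma\ge2$ and $\mathcal E(\theta)>2\Gamma$,
$$\pi\le n^{1-\mathcal E(\theta)/\Gamma}=o(n^{-1-c}).\tag{10}$$

*One query.* Fix $\phi(x,y)=\phi_0(x)+y\phi_1(x)$. Let $\phi_I$ be the restriction of $\phi_1$ to cell $I$, viewed on $\Omega$, and put
$$W^2=\int_S\phi_1^2=v\sum_I\|\phi_I\|^2.$$
For every draw,
$$\operatorname{Var}_P\phi\ge\int\phi_1^2(1-F_P^2)\ge\tfrac34W^2.\tag{11}$$
Moreover,
$$E_P\phi-E_{\bar P}\phi=\sum_I(Z_I-EZ_I),\qquad Z_I=v\,\langle\phi_I,\ f_I+\tau\operatorname{sgn}(\zeta-\tilde b_I)\rangle.$$
This difference vanishes if $W=0$, so suppose $W>0$.

Let $Z_I'=Z_I1\{|\langle\phi_I,f_I\rangle|\le\tau\|\phi_I\|\}$. By Lemma 7c), $Z_I'=Z_I$ for all $I$ except with probability at most $n\pi$. Since $|Z_I|\le v\|\phi_I\|$, the Cauchy–Schwarz inequality and (10) give
$$\sum_I|EZ_I-EZ_I'|\le\pi W\le W/(4\sqrt n).$$
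The $Z_I'$ are independent, and $|Z_I'|\le2\tau v\|\phi_I\|$. By (9), the squares of these bounds add up to
$$4\tau^2vW^2\le4W^2/(n\log^2n).$$
By Hoeffding's inequality, $|\sum_I(Z_I'-EZ_I')|\le W/(2\sqrt n)$ except with probability $2\exp(-\log^2n/32)$. Comparing with (11), we conclude that $E_{\bar P}\phi$ is an $n$-accurate answer under $P$, except with prior probability at most
$$n\pi+2\exp(-\log^2n/32)=o(n^{-c}).\tag{12}$$

*The procedure.* Fix its internal randomness, and run it with the answers $E_{\bar P}\phi$. This gives $O(n^c)$ queries and a classifier $\bar F$, none of which depends on the draw.

Under $P$, answer $E_{\bar P}\phi$ whenever this is $n$-accurate, and answer $E_P\phi$ otherwise. By (12), the procedure returns $\bar F$ with prior probability $1-o(1)$.

Let $A_I\subset\Omega$ be the part of cell $I$ where $\bar F=-1$. By Lemma 7c), with probability $1-o(1)$ we have $|\langle1_{A_I},f_I\rangle|\le\tau$ for all $I$. Put $g_I=g_0+f_I$. Almost everywhere in the cell, $F_P^+\ge g_I^+$ and $F_P^-\ge g_I^-$. The regret of $\bar F$ in the cell, divided by $v$, is therefore at least
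$$
\begin{aligned}
\langle g_I^+,1_{A_I}\rangle+\langle g_I^-,1-1_{A_I}\rangle
&=\langle g_I^-,1\rangle+\langle g_0,1_{A_I}\rangle+\langle f_I,1_{A_I}\rangle\\
&\ge c'\tau^\theta-\tau
\end{aligned}
$$
for a constant $c'>0$. Since $\theta<1$, the total regret is at least a constant multiple of $R\tau^\theta\asymp\tau^{\alpha+\theta}$. Averaging over the prior and the internal randomness proves the first assertion.

For (8), apply this assertion with $\theta'<\theta$. It shows that $\kappa(\theta)\ge\mathcal E(\theta')/\Gamma-2$. Now let $\theta'\uparrow\theta$. ■

**Proof of Theorem 1** Theorem 4 gives $\kappa(0)\le1$, and Theorem 5 gives $\kappa(\theta)\le1+\theta\Phi/\Gamma$. Let $k=\lfloor\sigma\rfloor$. The mean of $|j|$ over $\{j\in\mathbb N^m:|j|\le k\}$ is $km/(m+1)$, so
$$\Phi=\binom{m+k}m\Big(1-\frac{km}{(m+1)\sigma}\Big)\le\binom{m+k}m\Big(\frac1{m+1}+\frac1\sigma\Big).$$
Hence $\theta\Phi\le4D_m(s)$. If $\theta=1$ then $k=\sigma=m$ and $\Phi=\mathrm{Cat}_m$.

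For the lower bounds, take $\nu=1$ and $p=d-t$ if $\theta>1/2$, and take $\nu=3$ and $p=d-1-t$ otherwise. Apply Lemma 8 with $\beta_0=s/\nu$, and let $\beta=\beta_0-1/m$. If $\theta>1/2$ then $s>1/3$, so L1 holds for large $m$. Otherwise L2 holds. In both cases
$$\mathcal E(\theta)=T(2-\theta)/m\ge c_\theta D_m(s/\nu),$$
and (8) gives the result once $m$ exceeds a threshold depending only on $\theta$. For the remaining $m$, decrease $c_\theta$ until the asserted lower bound is negative, using $\Gamma\ge2$. ■

### 5.3 Discussion

1) *An example.* Let $\Lambda(p,k)=\{j\in\mathbb N^p:|j|\le k\}$, on which each coordinate has mean $k/(p+1)$. For $d=10$ take $t=2$ and
$$\Lambda=\Lambda(2,1)\times\Lambda(2,2)\times\Lambda(4,4).$$
Then $T=2\cdot3\cdot6\cdot70=2520$, and
$$\beta(t,\Lambda)=\max\{\tfrac13+\tfrac12,\ \tfrac23+\tfrac16,\ \tfrac45+\tfrac1{36}\}=\tfrac56.$$
So L1 holds with $\mathcal E(1)=420$. If $\alpha=1$ and $\ell\ge9$, then $\Gamma\le4$ and $\kappa(1)\ge103$.

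2) *What this says about boosting.* Under the uniform design, a base class of VC dimension $V$ has a $1/n$-net in $L_1$ of size $O(n^V)$ (Haussler, 1995). With bounded weights, that many queries find a best base classifier to within $O(n^{-1/2})$. Thus $n^a$ such steps have query exponent at most $V+a$. In the setting of Remark 1, a rate guarantee that tolerates the errors (2) and improves on the exponent $\alpha/\Gamma$ by a fixed amount needs $V+a$ exponential in $d$. Convexity of the loss plays no part in this.

3) *Two losses.* Mammen and Tsybakov also consider the measure of the symmetric difference from the Bayes set, for which their rate is $n^{-\alpha/\Gamma}$. Theorem 4 attains it, up to logarithms, in nearly linear time. Minimizing the training error is optimal for both losses at once, yet their query costs are very different.

4) *What is not proved.* For $\theta\le1/2$, the two sides of (4) are exponential in $d$ with different bases, and we do not know the right one. We do not know the best constant in (3). Nor do we prove a lower bound for algorithms that use individual observations in ways that cannot be simulated through (2).

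## 6. Conclusions

Under M1–M3, the minimax rate for smooth boundaries can be reached, up to logarithms, in polynomial time in each fixed dimension. For query procedures with $\alpha$ fixed and $\ell>d-1$, the degree of that polynomial is necessarily of order $4^dd^{-3/2}$. Sieve boosting along the boundary reaches $n^{-\alpha/\Gamma}$ with linearly many queries, and a fixed gain in this exponent already costs a degree exponential in $d$. Within the query model, the gap between readily computable rules and the Mammen–Tsybakov rate cannot be removed.

## Appendix A. Polynomials That Are Small on a Large Set

Identify the polynomial maps $U:\mathbb R^p\to\mathbb R^t$ whose monomials lie in $\Lambda$ with their coefficient vectors in $\mathbb R^T$. The argument below is in the spirit of the method of refinements of Christ (1998); see Gressman (2019) for related inequalities.

Fix $r\ge1$ and $L_1,\dots,L_p\in(0,1]$. Define *flat* polynomial maps, of any degree, recursively. A constant $U\in\mathbb R^t$, regarded as a map of no variables, is flat if $|U|\le r$. A map $U(v_1,\dots,v_i)$ is flat if the set of $x\in[0,1]$ for which $U(v_1,\dots,v_{i-1},x)$ is flat has measure at least $L_i$.

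**Lemma 9** *For every lower set $\Lambda\subset\mathbb N^p$ and every fixed polynomial map $U_*$,*
$$\big|\{U\in\mathbb R^T:\ U+U_*\text{ is flat}\}\big|\le Cr^T\prod_{i=1}^pL_i^{-\gamma_i(\Lambda)},$$
*where $C$ depends only on $t$ and $\Lambda$.*

**Proof** For $p=0$ the measure is $(2r)^t$. Let $p\ge1$, let $k$ be the largest last coordinate in $\Lambda$, and put
$$\Lambda_a=\{j'\in\mathbb N^{p-1}:(j',a)\in\Lambda\},\qquad0\le a\le k.$$
These are lower sets, decreasing in $a$, and
$$\sum_a\gamma_i(\Lambda_a)=\gamma_i(\Lambda)\quad(i<p),\qquad\gamma_p(\Lambda)=t\sum_aa|\Lambda_a|+k+1.$$

Call $(x_0,\dots,x_k)\in[0,1]^{k+1}$ *separated* if its entries are at mutual distance at least $L_p/(4k+4)$. For such a tuple, write $U$ in Newton form:
$$U=\sum_{a=0}^kV_a(v_1,\dots,v_{p-1})\prod_{a'<a}(v_p-x_{a'}),$$
where $V_a$ has monomials in $\Lambda_a$. This change of coefficients is triangular with unit diagonal, so it preserves measure.

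The restriction of $U+U_*$ to $v_p=x_a$ equals $N_aV_a$ plus a polynomial map determined by $U_*$ and $V_0,\dots,V_{a-1}$, where
$$|N_a|=\prod_{a'<a}|x_a-x_{a'}|\ge cL_p^a.$$
Integrate over $V_k,V_{k-1},\dots,V_0$ in that order, using the induction hypothesis each time. The set of $U$ for which all $k+1$ restrictions are flat has measure at most
$$Cr^T\,L_p^{-t\sum_aa|\Lambda_a|}\prod_{i<p}L_i^{-\gamma_i(\Lambda)}.\tag{13}$$

If $U+U_*$ is flat, the separated tuples at which all restrictions are flat have measure at least $(L_p/2)^{k+1}$, as one sees by choosing the entries one at a time. Integrate (13) over separated tuples, apply Fubini's theorem, and divide by this quantity. ■

**Lemma 10** *Let $\mu>0$, $\beta\ge\max\{\beta(t,\Lambda),1/\mu\}$, and*
$$G(U)=\int_{[0,1]^p}(1+|U(v)|)^{-\mu}dv.$$
*Then for $0<\lambda\le1/2$,*
$$\big|\{U\in\mathbb R^T:\ G(U)>\lambda\}\big|\le C\lambda^{-\beta T}\log^C(e/\lambda).$$

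**Proof** We claim that there is a list of at most $C\log^C(e/\lambda)$ tuples $(r,L_1,\dots,L_p)$, each satisfying
$$r^{-\mu}L_1\cdots L_p\ge c\lambda/\log^C(e/\lambda),\tag{14}$$
such that every polynomial map with $G(U)>\lambda$ is flat for some tuple in the list. For $p=0$ take $r=\lambda^{-1/\mu}$.

For the induction step, let $M=\lceil\log_2(2/\lambda)\rceil$. Every $z\in[0,1]$ satisfies
$$z\le2^{-M}+\sum_{i=1}^M2^{-i}1\{z>2^{-i}\}.$$
Apply this to $z=G(U(\cdot,x))$ and integrate over $x$. For some $\lambda'=2^{-i}\in[\lambda/4,1/2]$, the set of $x$ with $G(U(\cdot,x))>\lambda'$ has measure at least $\lambda/(2M\lambda')$.

Let $N$ be the length of the list for $\lambda'$ and $p-1$ variables. One tuple of that list serves a set of $x$ of measure at least $L_p=\lambda/(2MN\lambda')$. Form the new list by appending this $L_p$ to each tuple, for each $\lambda'$, discarding cases with $L_p>1$. This proves the claim.

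By Lemma 9 and the choice of $\beta$, each tuple accounts for measure at most $C(r^{-\mu}L_1\cdots L_p)^{-\beta T}$. Now use (14) and sum over the list. ■

## Appendix B. Proof of Lemma 7

Put $\varepsilon=\tau^\theta$ and $u=\varepsilon^{1/\nu}$. Let $U=(U_0,\dots,U_{t-1})$ have monomials in $\Lambda$ and independent coefficients, uniform on $[-c_3,c_3]$. For $z\in\mathbb R^{t-1}$ and $v\in\mathbb R^p$, set
$$q(z,v)=U_0(v)+\sum_{i=1}^{t-1}z_iU_i(v).$$
Choose $c_3$ so small that $|q|\le1/2$ whenever all coordinates lie in $[-2,2]$.

Fix a nonzero smooth function $\chi(z)$ with values in $[0,1]$ and compact support in $(0,1)^{t-1}$. Fix a smooth $\omega(\xi)$ with values in $[0,1]$, equal to $1$ on $[-1,1]^m$ and supported in $[-3/2,3/2]^m$. Write
$$H(z,v)=\tfrac18\chi(z)1\{v\in[0,1]^p\}.$$

**The construction under L1.** Here $\xi=(z,v)$. Let $\psi(x)=\operatorname{sgn}(x)1\{|x|\le1\}$, and put
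$$\tilde b=\omega q,\qquad g_0=0,\qquad f=H(z,v)\,\psi\Big(\frac{\zeta-q(z,v)}u\Big).$$
The signal occupies thin layers on the two sides of the boundary. Properties a) and b) are immediate, because $\omega=1$ on the support of $H$ and $u=\varepsilon$. Set $a=1$. The moments of $\psi$ of order less than $a$ vanish, and $\beta\ge1/(2a+1)$.

**The construction under L2.** Here $\xi=(w,z,v)$ with $w\in\mathbb R$. Choose an integer $a\ge1$ with $\beta\ge1/(2a+1)$. We need a compactly supported $\psi$ whose moments of order less than $a$ vanish, and such that
$$\psi=-2\ \text{ on }|x|\le\tfrac12,\qquad\psi=-1\ \text{ on }\tfrac12<|x|\le1,\qquad|\psi|\le1\ \text{ elsewhere}.$$
To obtain it, let $\mu_j$ be the moments of the prescribed part on $[-1,1]$. Take polynomials $e_j$ with $\int_1^2x^ie_j(x)dx=1\{i=j\}$ for $i,j<a$. For a large constant $M$, define
$$\psi(x)=-\sum_{j<a}\mu_jM^{-j-1}e_j(x/M)\qquad\text{on }[M,2M],$$
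and let $\psi$ vanish at all remaining points.

Now put
$$\tilde b=\tfrac14\,\omega\,\{u^2-(w-q)^2\},$$
$$g_0=H\,1\{0\le\zeta\le u^2/8\}\,1\{|w|\le1\},\qquad f=H\,1\{0\le\zeta\le u^2/8\}\,\psi\Big(\frac{w-q}u\Big).$$
The boundary rises into a known layer of positive signal, but only along a thin hidden ridge.

Property a) and the bounds on $|f|$ and $|g|$ are clear. For small $u$, $f$ vanishes when $|w|>1$. To check the sign of $g$, consider a point with $g_0>0$, where $\omega=1$.

- If $\zeta<\tilde b$, then $|w-q|<u$. So $\psi\le-1$ and $g\le0$.
- If $\zeta>\tilde b$, then $(w-q)^2>u^2-4\zeta\ge u^2/2$. So $\psi\ge-1$ and $g\ge0$.

Finally, $g=-H$ when $|w-q|\le u/2$ and $0\le\zeta\le u^2/8$. Hence $\langle g^-,1\rangle\ge cu^3=c\varepsilon$, which proves b).

**Correlations.** Let $f'$ be an independent copy of $f$, built from $U'$. Put $\Psi(x)=\int\psi(x'')\psi(x''+x)dx''$. In both constructions, integrating out the coordinates other than $(z,v)$ gives
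$$\langle f,f'\rangle=C\varepsilon\int_{[0,1]^p}\mathcal I\Big(\frac{U(v)-U'(v)}u\Big)dv,\qquad\mathcal I(\eta)=\int\chi^2(z)\,\Psi\Big(\eta_0+\sum_{i\ge1}z_i\eta_i\Big)dz.$$
We claim that
$$|\mathcal I(\eta)|\le C(1+|\eta|)^{-2a-1}.\tag{15}$$

Choose $i\ge1$ with $|\eta_i|$ largest. Since $\Psi$ has compact support, $\mathcal I(\eta)=0$ unless $|\eta_0|\le C(1+|\eta_i|)$. This settles the case $|\eta_i|\le1$.

By the moment conditions, $\psi$ is the $a$th derivative of a compactly supported function. Hence $\Psi=\Psi_0^{(2a)}$ for a bounded, compactly supported $\Psi_0$. Integrating by parts $2a$ times in $z_i$ gives a factor $|\eta_i|^{-2a}$. The remaining integral of $|\Psi_0|$ over $z_i$ is at most $C/|\eta_i|$. This proves (15).

Thus $|\langle f,f'\rangle|\le C\varepsilon\,G((U-U')/u)\le C\varepsilon$, with $\mu=2a+1$ in the definition of $G$. Given $U$, the vector $(U-U')/u$ has density at most $Cu^T$. By Lemma 10,
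$$\Pr\big(\langle f,f'\rangle>\tau^2/2\ \big|\ U\big)\le\pi_0:=Cu^T(\varepsilon/\tau^2)^{\beta T}\log^C(1/\tau).$$

**Proof of c).** Take $\|\phi\|=1$. Let $A$ be the event $\langle\phi,f\rangle>\tau$, let $A'$ be the same event for $f'$, and put $\pi_1=\Pr(A)$. Then
$$\tau^2\pi_1^2\le\|E f1_A\|^2=E\,\langle f,f'\rangle1_A1_{A'}\le\tfrac12\tau^2\pi_1^2+C\varepsilon\pi_1\pi_0.$$
Therefore
$$\pi_1\le C(\varepsilon/\tau^2)\pi_0=C\tau^{\mathcal E(\theta)-2+\theta}\log^C(1/\tau).$$
The same bound holds for $-\phi$. Since $\theta>0$, the sum of the two is at most $\tau^{\mathcal E(\theta)-2}$ for small $\tau$. ■

## Appendix C. Proof of Lemma 8

For $j$ uniform on $\Lambda$,
$$\gamma_i(\Lambda)/T=Ej_i+t^{-1}\Pr(j_1=\dots=j_{i-1}=0).\tag{16}$$
On a simplex the second term matters only for the first few coordinates. We pay for it by truncating those coordinates. Put
$$r=\beta_0/4,\qquad t=\lceil2/r^2\rceil,\qquad i_0=\Big\lceil\frac{\log m}{\log(1+r)}\Big\rceil,\qquad M_i=\Big\lceil i\,\frac{\log(1+r)}{\log(1/r)}\Big\rceil.$$
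Let $k=\lfloor\beta_0m\rfloor-K$, with an integer $K=K(\beta_0)$ chosen below, and
$$\Lambda=\{j\in\mathbb N^p:\ |j|\le k,\ \ j_i\le M_i\text{ for }i\le i_0\}.$$

There are $\binom{p'+h}h$ points of $\mathbb N^{p'}$ with sum at most $h$. Lowering $h$ by one multiplies this count by $h/(p'+h)$. For large $m$ and $p-i_0\le p'\le p$, this ratio is at most $2/3$ when $h\le k$, and at least $r$ when $k/2\le h\le k$. Also $\sum_{i\le i_0}M_i=O(\log^2m)=o(k)$.

Conditioning on the first $i_0$ coordinates, we obtain
$$\Pr(j_p\ge a)\le(2/3)^a,\qquad\Pr(j_p>M_i)\ge r^{M_i+1}\ge r^2(1+r)^{-i}\quad(i\le i_0).\tag{17}$$
Changing one of the first $i_0$ coordinates from $0$ to $1$ multiplies the number of completions by at least $r$. Summing over zero–one patterns gives
$$\Pr(j_1=\dots=j_{i-1}=0)\le(1+r)^{1-i}\qquad(i\le i_0+1).\tag{18}$$

Let $i\le i_0$. Exchanging $j_i$ and $j_p$ preserves $\Lambda\cap\{j_p\le M_i\}$. Hence $Ej_p-Ej_i=E(j_p-j_i)1\{j_p>M_i\}$, and
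$$\Pr(j_p>M_i)\le Ej_p-Ej_i\le E\,j_p1\{j_p>M_i\}.\tag{19}$$
By (17), (18), the choice of $t$ and the first inequality in (19), the quantity (16) is at most $Ej_p$ for $i\le i_0$. For $i>i_0$, symmetry gives $Ej_i=Ej_p$, and (18) bounds the second term of (16) by $1/m$. Thus
$$\beta(t,\Lambda)\le Ej_p+1/m.$$

By (17) and the linear growth of $M_i$, the right sides of (19) add up to at most a constant $K'$ that depends on $\beta_0$ but not on $K$. Since $\sum_iEj_i\le k$, we have $p\,Ej_p\le k+K'$. Take $K=\lceil K'\rceil+t+2$. Then, for large $m$,
$$Ej_p\le\frac{\beta_0m-t-2}{m-t}\le\beta_0-\frac2m,$$
which proves the first assertion.

For the second, draw $j$ uniformly from the whole simplex $\{|j|\le k\}$ and reveal its coordinates in order. The ratio bound gives
$$|\Lambda|\ge\binom{p+k}k\prod_{i\ge1}\big(1-(2/3)^{M_i+1}\big)\ge c\binom{p+k}k.$$
Since $m-p$ and $\lfloor\beta_0m\rfloor-k$ are bounded in terms of $\beta_0$, the last binomial coefficient is at least a constant multiple of $\binom{m+\lfloor\beta_0m\rfloor}m$. ■
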